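# A short proof of strong convergence for inertial viscosity proximal gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Duan, Zhang and Bu for the inexact inertial viscosity proximal gradient method in Hilbert space. The objective is convex, has a minimizer, and has a smooth part with $L$-Lipschitz gradient. The step sizes stay in a compact subset of $(0,2/L)$, the viscosity parameters tend to zero and have divergent sum, and the errors and inertial terms are summable. We bound one step of the method by a Moreau envelope of the objective at a fixed point of the space. The resulting remainder tends to zero and does not depend on the iterates. The proof therefore needs no preliminary boundedness argument, no subsequences, no weak topology and no theory of averaged mappings. We also recover the two companion theorems of the same authors.

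**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** Convex optimization; Viscosity approximation; Proximal operator; Inertial acceleration; Moreau envelope

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $\Gamma_0(H)$ is the class of proper, lower semicontinuous convex functions on $H$. We consider the problem

$$\min_{x\in H} f(x)+g(x), \tag{1.1}$$

where $f,g\in\Gamma_0(H)$ and $f$ is differentiable on $H$ with $L$-Lipschitz gradient, $L>0$. Its solution set $S$ is assumed to be nonempty. For each $\lambda>0$, this set consists of the fixed points of

$$V_\lambda=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f).$$

In 1967, Halpern [9] obtained strongly convergent fixed point iterations by averaging each step with an anchor point. In 2000, Moudafi [12] replaced the anchor by a contraction $h$, and in 2007 Suzuki [16] showed that convergence of this viscosity method reduces to that of Halpern's. In 2014, Aoyama and Kohsaka [1] treated viscosity iterations for sequences of quasinonexpansive mappings. In 2018, Guo and Cui [8] proved strong convergence of a perturbed form of

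$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)V_{\lambda_n}x_n. \tag{1.2}$$

In 2020, Duan, Zhang and Bu [7] added inertia and a scaling of the gradient to (1.2). Their main result is Theorem 3.1 below. Their proof uses that the perturbations divided by $\alpha_n$ are bounded and, in its last line, that these quotients tend to zero along subsequences. Summability gives neither property: take $\alpha_n=1/(n+1)$ and perturbations of size $k^{-2}$ at $n=2^k$, $k\ge1$, and zero elsewhere. The theorem is nevertheless true as stated.

The shortest route to it that we know from existing methods has five parts.

1. Remove the perturbations by comparison with (1.2) and Xu's lemma on real sequences [17].
2. Show that $V_\lambda$ is averaged, using the Baillon–Haddad theorem.
3. Prove that the iterates are bounded.
4. Reduce the problem to subsequences with vanishing residual, for instance by the lemmas of Maingé [11], Saejung and Yotkaew [15], or He and Yang [10].
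5. Identify the weak cluster points of those subsequences by a demiclosedness argument that allows varying $\lambda_n$.

The recent finite-dimensional analysis of Halpern's method by Barros, Guigues, Behling and Santos [3] also relies on a subsequence lemma. Pinto [14] removed weak compactness from a proof for the Halpern proximal point algorithm by proof mining.

In this paper, we replace this route by one inequality, (3.6). It says that an unperturbed step reduces the squared distance to the limit by the factor $1-\beta_n$, up to a remainder $\beta_n\sigma_n$. Here $\beta_n$ is a fixed multiple of $\alpha_n$, and $\sigma_n\to0$ is determined by the problem data and the parameters alone. The inequality comes from keeping a negative term in the expansion of the squared norm of a convex combination. Together with the objective gap, that term is bounded by a Moreau envelope.

The ingredients are classical. Dividing a descent term by $\alpha_n$ and moving it into the remainder is a familiar device for Halpern-type methods. Eliminating the iterate by optimizing over it is the idea behind the Attouch–Czarnecki condition for penalty methods [2]; see [6, Eq. (13)]. There a summability hypothesis is imposed on the resulting quantity, whereas here the quadratic term makes it vanish automatically. Our splitting of $h$ into an anchor and a nonexpansive part is in the spirit of [16]. What we have not found in the literature is the estimate (3.6) and the proof based on it.

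## 2 Preliminaries

Put
$$G=f+g-\min(f+g).$$
Then $G\in\Gamma_0(H)$, $G\ge0$, and $S=\{G=0\}$ is closed and convex. Besides Banach's contraction principle, the proof of Theorem 3.1 uses only the following textbook facts (see [4]).

(a) For $\varphi\in\Gamma_0(H)$ and $z\in H$, the function $\varphi+\frac12\|z-\cdot\|^2$ has a unique minimizer $v=\operatorname{prox}_\varphi z$. It is characterized by
$$\varphi(v)-\varphi(w)\le\langle z-v,v-w\rangle,\quad\forall w\in H, \tag{2.1}$$
and $\operatorname{prox}_\varphi$ is nonexpansive. In particular, the metric projection $P_S$ is nonexpansive, and $p=P_Sz$ if and only if $p\in S$ and $\langle z-p,w-p\rangle\le0$ for all $w\in S$.

(b) Adding the descent lemma $f(a)\le f(z)+\langle\nabla f(z),a-z\rangle+\frac L2\|a-z\|^2$ to the convexity inequality $f(z)+\langle\nabla f(z),b-z\rangle\le f(b)$ gives
$$f(a)-f(b)\le\langle\nabla f(z),a-b\rangle+\tfrac L2\|a-z\|^2,\quad\forall a,b,z\in H. \tag{2.2}$$

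(c) A point $p$ belongs to $S$ if and only if
$$g(p)-g(w)\le\langle\nabla f(p),w-p\rangle,\quad\forall w\in H. \tag{2.3}$$
By (2.1), this says that $S=\operatorname{Fix}(V_\lambda)$.

(d) If $\mu_1,\mu_2,\mu_3\ge0$ have sum $1$, then for all $a_1,a_2,a_3,p\in H$,
$$\Big\|\sum_i\mu_ia_i-p\Big\|^2=\sum_i\mu_i\|a_i-p\|^2-\sum_{i<j}\mu_i\mu_j\|a_i-a_j\|^2. \tag{2.4}$$

The first lemma combines the proximal gradient inequality of [5, Lemma 2.3] with a standard estimate that is usually derived from cocoercivity. We obtain both from one computation.

**Lemma 2.1** *Let $p\in S$, $0<\lambda<2/L$, $y\in H$ and $v=V_\lambda y$. Then*
$$\|v-p\|^2+\lambda(2-\lambda L)\,G(v)\le\|y-p\|^2.$$

*Proof* Put $\tau=\lambda L/2\in(0,1)$, $d=y-v$, and
$$\Delta=\|y-p\|^2-\|v-p\|^2=\|d\|^2+2\langle d,v-p\rangle.$$
By (2.1), $\lambda(g(v)-g(p))\le\langle d-\lambda\nabla f(y),v-p\rangle$. Add $\lambda$ times (2.2) with $z=y$. Whenever $a-b=v-p$, the gradients cancel and we obtain
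$$2\lambda\big[f(a)-f(b)+g(v)-g(p)\big]\le\Delta-\|d\|^2+2\tau\|a-y\|^2. \tag{2.5}$$

First take $(a,b)=(v+d/2,\,p+d/2)$, so that $\|a-y\|=\|b-p\|=\|d\|/2$. Apply (2.2) with $z=p$ and with $a,b$ interchanged, and add (2.3) with $w=v$. This shows that the bracket in (2.5) is at least $-L\|d\|^2/8$. Hence $(1-\tau)\|d\|^2\le\Delta$.

Now take $(a,b)=(v,p)$. Then (2.5) gives
$$2\lambda G(v)\le\Delta+(2\tau-1)\|d\|^2\le\Delta+\tau\|d\|^2\le\frac{\Delta}{1-\tau},$$
which is the assertion. □

The second lemma is a classical property of the Moreau envelope.

**Lemma 2.2** *For $u\in H$ and $t>0$, let*
$$m_u(t)=\min_{v\in H}\big\{\|u-v\|^2+tG(v)\big\}.$$
*Then $m_u(t)\to\operatorname{dist}(u,S)^2$ as $t\to\infty$.*

*Proof* Testing with $v\in S$ gives $m_u(t)\le\operatorname{dist}(u,S)^2$. The minimum is attained at $v_t=\operatorname{prox}_{tG/2}u$. For $s\ge t$, (2.1) yields
$$m_u(s)\ge\|u-v_s\|^2+tG(v_s)\ge m_u(t)+\|v_s-v_t\|^2.$$
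So $m_u$ increases to a finite limit, and $v_t$ is Cauchy as $t\to\infty$, with limit $\bar v$, say. Since $G(v_t)\le m_u(t)/t\to0$, lower semicontinuity gives $\bar v\in S$. Therefore $\lim m_u(t)\ge\|u-\bar v\|^2\ge\operatorname{dist}(u,S)^2$. □

## 3 Main results

### 3.1 Inertial proximal gradient algorithm

Let $h:H\to H$ be $\rho$-contractive, with $0\le\rho<1$. The point to be approximated is the solution $x^*\in S$ of the variational inequality

$$\langle(I-h)x^*,x-x^*\rangle\ge0,\quad\forall x\in S=\operatorname{Fix}(V_\lambda). \tag{3.1}$$

Let $e:H\to H$ be an error map and let $D(y)$ be a scaling operator. In [7], $D(y)$ is diagonal, but it enters the argument only through
$$\theta(y)=\nabla f(y)-D(y)\nabla f(y).$$
As is implicit in [7], the inertial parameters satisfy $\delta_n\ge0$ and the algorithms are run without a stopping test. For signed $\delta_n$, read $|\delta_n|$ in the hypotheses and estimates.

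**Algorithm 1** ([7]) Starting from any $x_0,x_1\in H$, define for $n\ge1$
$$y_n=x_n+\delta_n(x_n-x_{n-1}), \tag{3.2}$$
$$x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_ng}\big(y_n-\lambda_nD(y_n)\nabla f(y_n)+e(y_n)\big). \tag{3.3}$$

The following is [7, Theorem 3.1], with the range $\alpha_n\in(0,\frac{2+\lambda_nL}{4})$ enlarged to $(0,1)$.

**Theorem 3.1** *Let $f,g\in\Gamma_0(H)$, let $\nabla f$ be $L$-Lipschitz on $H$, let $S\neq\emptyset$, and let $h$ be $\rho$-contractive with $0\le\rho<1$. Run Algorithm 1 with $\lambda_n\in(0,2/L)$ and $\alpha_n\in(0,1)$, and assume that*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2/L$;

(iii) $\sum_n\|e(y_n)\|<\infty$;

(iv) $\sum_n\|\theta(y_n)\|<\infty$;

(v) $\sum_n\delta_n\|x_n-x_{n-1}\|<\infty$.

*Then (3.1) has exactly one solution $x^*\in S$, and $x_n\to x^*$ strongly.*

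*Proof* Increasing $\rho$ if necessary, we may assume that $0<\rho<1$.

*Step 1. The limit and the anchor.* By (a), the solutions of (3.1) in $S$ are the fixed points of the contraction $P_Sh$. So there is exactly one, which we call $p$. Put
$$u=p+\frac{h(p)-p}{1-\rho},\qquad w_n=p+\frac{h(y_n)-h(p)}{\rho}.$$
Since $u-p$ is a positive multiple of $h(p)-p$, (a) gives $P_Su=p$. Moreover,
$$h(y_n)=(1-\rho)u+\rho w_n,\qquad\|w_n-p\|\le\|y_n-p\|. \tag{3.4}$$

*Step 2. One unperturbed step.* Write $v_n=V_{\lambda_n}y_n$, $\beta_n=(1-\rho)\alpha_n$ and $c_n=\lambda_n(2-\lambda_nL)$. By (3.4), the unperturbed step from $y_n$ is the convex combination
$$z_n:=\alpha_nh(y_n)+(1-\alpha_n)v_n=\beta_nu+\rho\alpha_nw_n+(1-\alpha_n)v_n. \tag{3.5}$$
Apply (2.4), keeping only the negative term that involves $u-v_n$, and then use (3.4) and Lemma 2.1:
$$\begin{aligned}
\|z_n-p\|^2&\le\beta_n\|u-p\|^2+\rho\alpha_n\|y_n-p\|^2+(1-\alpha_n)\big(\|y_n-p\|^2-c_nG(v_n)\big)\\
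&\qquad-\beta_n(1-\alpha_n)\|u-v_n\|^2\\
&=(1-\beta_n)\|y_n-p\|^2+\beta_n\Big[\|u-p\|^2-(1-\alpha_n)\Big(\|u-v_n\|^2+\frac{c_n}{\beta_n}G(v_n)\Big)\Big].
\end{aligned}$$
The expression in the last parentheses is at least $m_u(c_n/\beta_n)$. Thus
$$\|z_n-p\|^2\le(1-\beta_n)\|y_n-p\|^2+\beta_n\sigma_n,\qquad\sigma_n:=\|u-p\|^2-(1-\alpha_n)\,m_u(c_n/\beta_n). \tag{3.6}$$
By (i) and (ii), $c_n/\beta_n\to\infty$. Since $\operatorname{dist}(u,S)=\|u-p\|$, Lemma 2.2 gives $\sigma_n\to0$.

*Step 3. Convergence.* As the proximal operator is nonexpansive,
$$r_n:=\|y_{n+1}-z_n\|\le\delta_{n+1}\|x_{n+1}-x_n\|+\tfrac2L\|\theta(y_n)\|+\|e(y_n)\|, \tag{3.7}$$
so $\sum_nr_n<\infty$ by (iii)–(v). Given $\varepsilon>0$, choose $N$ such that $\sigma_n\le\varepsilon^2$ for $n\ge N$ and $\sum_{n\ge N}r_n\le\varepsilon$. Put $b_n=\max\{\|y_n-p\|-\varepsilon,0\}$. For $n\ge N$, (3.6) gives
$$\|z_n-p\|^2\le(1-\beta_n)(\varepsilon+b_n)^2+\beta_n\varepsilon^2\le\big(\varepsilon+\sqrt{1-\beta_n}\,b_n\big)^2.$$
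Hence $b_{n+1}\le\sqrt{1-\beta_n}\,b_n+r_n$, and by iteration
$$b_n\le b_N\exp\Big(-\frac12\sum_{k=N}^{n-1}\beta_k\Big)+\varepsilon,\quad n\ge N.$$
Since $\sum_k\beta_k=\infty$, we get $\limsup_n\|y_n-p\|\le2\varepsilon$. So $y_n\to p$, and then $x_n\to p$ by (v). □

**Remark** Condition (ii) was used only to obtain $c_n/\beta_n\to\infty$. It can therefore be replaced by $\alpha_n=o\big(\lambda_n(2-\lambda_nL)\big)$.

The same proof allows the contraction to vary.

**Algorithm 2** ([7]) This is Algorithm 1 with $h_n(y_n)$ in place of $h(y_n)$ in (3.3).

**Theorem 3.2** *Let $h_n:H\to H$ be $\rho_n$-contractive with $\limsup_n\rho_n<1$, and let $h_n\to h$ pointwise. Under the remaining hypotheses of Theorem 3.1, the sequence generated by Algorithm 2 converges strongly to the unique solution of (3.1) in $S$.*

This contains [7, Theorem 3.2], where $h_n$ converges uniformly on bounded sets.

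*Proof* Fix $\rho\in(\limsup_n\rho_n,1)$. Then $h_n$ is $\rho$-contractive for all large $n$, and so is $h$. Define $p$ and $u$ from $h$ as before, and put
$$u_n=p+\frac{h_n(p)-p}{1-\rho},\qquad w_n=p+\frac{h_n(y_n)-h_n(p)}{\rho}.$$
For large $n$, the computation of Step 2 gives (3.6) with $h_n,u_n$ in place of $h,u$. By the triangle inequality in $H\times\mathbb R$,
$$\big|\sqrt{m_{u_n}(t)}-\sqrt{m_u(t)}\big|\le\|u_n-u\|,\quad\forall t>0.$$
Since $u_n\to u$, we still have $\sigma_n\to0$, and Step 3 applies unchanged. □

### 3.2 Alternated inertial proximal gradient algorithm

For completeness, we deduce the remaining result of [7] from Lemma 2.1 by the usual argument of Opial [13]. This is the only place where the weak topology is used.

**Algorithm 3** ([7]) Starting from any $x_0,x_1\in H$, let $y_n$ be given by (3.2) for odd $n$, let $y_n=x_n$ for even $n$, and set
$$x_{n+1}=\operatorname{prox}_{\lambda_ng}\big(y_n-\lambda_nD(y_n)\nabla f(y_n)+e(y_n)\big).$$

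**Theorem 3.3** *Let $f$, $g$, $S$ and $\lambda_n$ be as in Theorem 3.1, and assume conditions (ii)–(v) of that theorem. Then the sequence generated by Algorithm 3 converges weakly to a point of $S$.*

*Proof* Put $v_n=V_{\lambda_n}y_n$. As in (3.7), $r_n=\|y_{n+1}-v_n\|$ is summable. For $p\in S$, Lemma 2.1 gives
$$\|y_{n+1}-p\|\le\|v_n-p\|+r_n\le\|y_n-p\|+r_n.$$
So $\|y_n-p\|+\sum_{k\ge n}r_k$ is nonincreasing, and $\|y_n-p\|$ and $\|v_n-p\|$ have a common finite limit. Lemma 2.1 and (ii) now give $G(v_n)\to0$. Since $G$ is weakly lower semicontinuous, every weak cluster point of the bounded sequence $\{v_n\}$ lies in $S$.

If $p$ and $q$ are two such points, then $\|v_n-q\|^2-\|v_n-p\|^2$ converges, and hence so does $\langle v_n,p-q\rangle$. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. So $\{v_n\}$ converges weakly to a point of $S$, and $x_{n+1}-v_n\to0$ by (iii) and (iv). □
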